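\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{\geq0}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{One funnel gain for every relative degree:\\ derivative-linear feedback for systems with subcritical growth}
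\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tracking with prescribed performance for unknown non-linear multivariable systems of order $r$. Let $e$ be the tracking error, $\psi$ a bounded Lipschitz funnel boundary with positive infimum, and $k=1/(1-\|e\|^2/\psi^2)$ the gain of the first-order funnel controller $u=-ke$. We prove that the static feedback
\[
 u=-\sum_{i=0}^{r-1}k^{\,r^2-i^2}e^{(i)}
\]
keeps the error in the funnel with bounded input. It has no auxiliary funnels, admits all initial values of the derivatives, and tolerates bounded noise of any size on the derivatives, provided that $e$ is measured exactly. The result holds for control-affine cascades, whose states take the place of the derivatives. We assume bounded, uniformly positive definite gain matrices, non-linearities below a critical growth rate, and internal dynamics that are bounded in terms of the output. At the critical rate, every static feedback that is linear in the derivatives, with locally bounded coefficients, fails for some system. For two or more outputs, we determine exactly which real powers of $k$ work for the whole class; the powers $r^2-i^2$ are the smallest integers that do.
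\end{abstract}

\section{Introduction}
\emph{Funnel control} goes back to \cite{IRS02}. For systems of relative degree one with stable internal dynamics and positive high-frequency gain, the feedback
\begin{equation}\label{eq:first}
 u(t)=-k(t)e(t),\qquad k(t)=\frac{1}{1-\|e(t)\|^2/\psi(t)^2}
\end{equation}
enforces $\|e(t)\|<\psi(t)$ without a model. Its only pole lies on the boundary that the user has specified, and its gain falls again when the error leaves that boundary. We refer to \cite{BIR25} for a survey.

For relative degree $r>1$, the static controllers of \cite{HHIMT13} and \cite{BLR18,BIR21} add $r-1$ barriers, which act on signals containing derivatives of the output. \emph{Prescribed performance control} treats the states of a cascade in the same way, see \cite{BR14}. \cite{D25} reduces the number of barriers to one by placing a fixed barrier on a linear combination of $e,\ldots,e^{(r-1)}$; a related virtual output appears in \cite{CK19}. Dennst\"adt's controller needs small initial values of its auxiliary errors and does not respond to changes of $\psi$. He asks how this response can be recovered in a simple design. In all these designs, a barrier constrains the derivatives although the control objective does not. A large enough jump in a derivative measurement therefore leaves the control law undefined.

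The closest designs with a barrier on $e$ alone are those of \cite{IRT06,IRT07}. They are dynamic, assume a constant high-frequency gain matrix, and use backstepping, which makes them non-linear in the filter states. The simpler filter designs of \cite{DSB25} and \cite{SB26} again have $r$ barriers. Linear feedback scaled by one gain is classical outside funnel control, see \cite{P03} and \cite{BA05}. There, the gain solves a differential equation that prevents it from dropping quickly. The gain in \eqref{eq:first} has no such property, and this is the main difficulty of the present paper.

We show that the gain in \eqref{eq:first} nevertheless suffices for every $r$. We use the nested linear feedback known from semi-global stabilisation, see \cite{TP95}, with loop gains $k^{n_1},\ldots,k^{n_r}$. The systems are the control-affine cascades of Definition~\ref{Def:class}, which have bounded definite gain matrices and subcritical non-linearities. If
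\begin{equation}\label{eq:E}
 n_1>0\qquad\text{and}\qquad n_{i+1}>n_i+1,\quad i=1,\ldots,r-1,
\end{equation}
then the funnel is respected for all initial derivatives and all bounded noise on the derivatives (Theorem~\ref{Thm:main}). For at least two outputs, \eqref{eq:E} is also necessary for the feedback to work on the whole class (Theorem~\ref{Thm:nec}). For known control directions, gain and input are bounded in terms of the recent perturbations relative to the funnel width, whatever the initial derivatives were (Theorem~\ref{Thm:est}). This answers Dennst\"adt's question for our class. His class allows arbitrary growth in the derivatives, and Proposition~\ref{Prop:growth} shows that static derivative-linear feedback cannot cover it. Finally, Corollary~\ref{Cor:filter} removes all auxiliary barriers from derivative-free funnel control for the systems of \cite{SB26}.

\paragraph{Nomenclature.}
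We write $\Rp=[0,\infty)$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The symbols $\cC$, $\cC^1$, $L^\infty$ and $L^\infty_{\rm loc}$ have their usual meaning, and $W^{1,\infty}$ consists of the bounded Lipschitz functions. Relations involving derivatives or measurable functions are understood almost everywhere.

\section{Problem formulation}
For $r\ge2$, consider the system
\begin{equation}\label{eq:Sys}
\begin{aligned}
 \dot x_i(t)&=f_i\big(d(t),\oT(x)(t)\big)+\Gamma_i\big(d(t),\oT(x)(t)\big)\,x_{i+1}(t),\qquad i=1,\ldots,r,\\
 x|_{[0,t_0]}&=x^0\in\cC([0,t_0],\R^{rm}),
\end{aligned}
\end{equation}
with $x=(x_1,\ldots,x_r)$, output $y=x_1$ and input $u=x_{r+1}$, where $x_i(t)\in\R^m$ and $t_0\ge0$. The continuous maps $f_i$ and $\Gamma_i$, with values in $\R^m$ and $\R^{m\times m}$, are unknown. So are the disturbance $d\in L^\infty([t_0,\infty),\R^\ell)$ and the operator $\oT:\cC(\Rp,\R^{rm})\to L^\infty_{\rm loc}([t_0,\infty),\R^q)$. The operator has the three properties that are standard in funnel control, see \cite{BIR21}:
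\begin{itemize}
\item \emph{Causality:} $\oT(x)|_{[t_0,t]}$ depends only on $x|_{[0,t]}$.
\item \emph{Local Lipschitz property:} for every $t\ge t_0$ and every continuous history on $[0,t]$, there are $\tau,\delta>0$ such that $\oT$ is Lipschitz, in the supremum norms on $[t,t+\tau]$, on those continuations of the history that stay within distance $\delta$ of its final value.
\item \emph{BIBO property:} $\oT$ maps uniformly bounded sets to bounded subsets of $L^\infty$.
\end{itemize}

\begin{definition}\label{Def:class}
Let $\theta\in[0,1)$. System \eqref{eq:Sys} belongs to the class $\cS^{m,r}_\theta$, with \emph{control directions} $Q_1,\ldots,Q_r\in\R^{m\times m}$, $\|Q_i\|\le1$, if the following holds. For all $R,\eps>0$ there are $\underline\gamma,\overline\gamma>0$, independent of $\eps$, and $D>0$ such that
\begin{gather}
 \|\Gamma_i\|\le\overline\gamma,\qquad \langle v,\Gamma_iQ_iv\rangle\ge\underline\gamma\|v\|^2\quad\text{for all }v\in\R^m,\tag{A1}\label{A1}\\
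 \|f_i\|\le D+\eps\sum_{j=1}^{i-1}\|x_{j+1}(t)\|^{i/j}+D\sum_{j=1}^{r-1}\max_{s\le t}\|x_{j+1}(s)\|^{\theta i/j}\tag{A2}\label{A2}
\end{gather}
for $i=1,\ldots,r$ and $t\ge t_0$, along every $x\in\cC(\Rp,\R^{rm})$ with $\|x_1\|_\infty\le R$. For $\theta=0$, the last sum is omitted.
\end{definition}

\begin{remark}
If $f_i=0$ and $\Gamma_i=I$ for $i<r$, then $x_{i+1}=y^{(i)}$ and \eqref{eq:Sys} reads $y^{(r)}=f_r+\Gamma_ru$. Condition \eqref{A2} allows arbitrary growth in $y$ and growth $o(\|y^{(j)}\|^{r/j})$ in $y^{(j)}$, which we call \emph{subcritical}. Internal dynamics driven by derivatives are accommodated by $\theta>0$. By the Byrnes--Isidori form, see \cite{BIR21}, every linear minimum phase system of strict relative degree $r$ is in $\cS_0^{m,r}$, with $Q_r=\Gamma_r^\top/\|\Gamma_r\|$. The class also contains strict-feedback systems with unmatched disturbances and with gain matrices that are only measurable in time.
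\end{remark}

\subsection{Control objective}
Throughout the paper, the reference and the funnel boundary satisfy
\[
 \yr\in W^{1,\infty}(\Rp,\R^m),\qquad \psi\in W^{1,\infty}(\Rp,\R),\qquad \inf_{t\ge0}\psi(t)>0 .
\]
The controller has access to the signals
\[
 \hat x_1=e=y-\yr,\qquad \hat x_i=x_i+\nu_i,\quad i=2,\ldots,r,
\]
where the noise $\nu_i\in L^\infty([t_0,\infty),\R^m)$ and its size are unknown. It has to ensure $\|e(t)\|<\psi(t)$ for all $t\ge t_0$, with bounded $x$ and $u$, whenever this inequality holds at $t_0$.

\section{Controller design}
Given exponents $n_1,\ldots,n_r\in\R$ and matrix functions $N_1,\ldots,N_r$, we set
\begin{equation}\label{eq:FC}
\boxed{\begin{aligned}
 k&=\frac1{1-\|e\|^2/\psi^2},\qquad e_1=e,\\
 e_{i+1}&=\hat x_{i+1}+k^{n_i}N_i(k)\,e_i,\qquad i=1,\ldots,r-1,\\
 u&=-k^{n_r}N_r(k)\,e_r .
\end{aligned}}
\end{equation}
The basic case is $N_i\equiv Q_i=I$. The controller then becomes
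\begin{equation}\label{eq:mono}
 \boxed{u=-\sum_{i=0}^{r-1}k^{p_i}\,\hat x_{i+1},\qquad p_i=n_{i+1}+\dots+n_r ,}
\end{equation}
and $n_i=2i-1$ gives $p_i=r^2-i^2$. If $x_{i+1}=y^{(i)}$ and $\yr^{(i)}$ is bounded, then $\hat x_{i+1}$ may be either $y^{(i)}$ or $e^{(i)}$, since the difference can be included in $\nu_{i+1}$.

\begin{definition}\label{Def:N}
Functions $N_i\in\cC^1([1,\infty),\R^{m\times m})$ with $\|N_i(k)\|\le1$ and $\sup_kk\|N_i'(k)\|<\infty$ are \emph{admissible} for $Q_1,\ldots,Q_r$ if, for every $\eta\in(0,1)$, there are arbitrarily large $K$ such that $\|N_i(k)-Q_i\|\le\eta$ for all $k\in[K^\eta,K]$ and all $i$.
\end{definition}

\begin{remark}
Besides $N_i\equiv Q_i$, two choices are of interest.

(a) One may take $N_r(k)=0$ below any given threshold and $N_r(k)=Q_r$ for large $k$. The input then vanishes whenever, say, $\|e\|\le0.99\,\psi$, however large the derivatives are.

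(b) One choice is admissible for all control directions. Let $\Phi$ be a $\cC^1$ curve with bounded derivative in the set of $r$-tuples of matrices of norm at most one, such that every tail of $\Phi$ is dense. Put $(N_1,\ldots,N_r)(k)=\Phi\big(\sqrt{1+\ln(1+\ln k)}\big)$. On $[K^\eta,K]$ the radicand varies by at most $\ln(1/\eta)$, so the variation of the root tends to zero as $K\to\infty$. This gives admissibility. Such probing follows \cite{N83} and \cite{M85} and is mainly of theoretical interest.
\end{remark}

\section{Funnel control -- main results}
A \emph{solution} of \eqref{eq:Sys}, \eqref{eq:FC} is a continuous function $x:[0,\omega)\to\R^{rm}$, $\omega>t_0$, that extends $x^0$ and, on $[t_0,\omega)$, is locally absolutely continuous and satisfies $\|e\|<\psi$ and the differential equations. It is \emph{maximal} if it cannot be continued as a solution.

\begin{theorem}\label{Thm:main}
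Let \eqref{eq:Sys} belong to $\cS^{m,r}_\theta$, and let $N_1,\ldots,N_r$ be admissible for its control directions. Suppose that the exponents satisfy \eqref{eq:E} and
\begin{equation}\label{eq:theta}
 \theta\,(n_1+\dots+n_{r-1})<(r-1)\,n_1 .
\end{equation}
Then, for all bounded noise signals and every $x^0$ with $\|e(t_0)\|<\psi(t_0)$, the closed loop \eqref{eq:Sys}, \eqref{eq:FC} has a maximal solution, and each maximal solution satisfies:
\begin{enumerate}[(i)]
\item $\omega=\infty$;
\item $x$, $k$ and $u$ are bounded;
\item $\sup_{t\ge t_0}\|e(t)\|/\psi(t)<1$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:theta} is automatic for $\theta=0$. For any $\theta<1$, it holds for $n_i=n+2(i-1)$ with $n$ large. Condition \eqref{eq:E} cannot be relaxed.

\begin{theorem}\label{Thm:nec}
Let $m\ge2$, $\psi\equiv1$ and $\yr\equiv0$, and suppose that $n_1,\ldots,n_r\in\R$ violate \eqref{eq:E}. Then there are a system in $\cS_0^{m,r}$ with $Q_1=\dots=Q_r=I$ and bounded noise signals such that the closed loop with \eqref{eq:mono} has a solution along which $k$ is unbounded on a bounded time interval.
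\end{theorem}

Thus, for $m\ge2$, the feedback \eqref{eq:mono} achieves the objective for all systems in $\cS_0^{m,r}$ with $Q_i=I$ if and only if \eqref{eq:E} holds. This forces $p_0>r(r-1)/2$. For integer powers, it forces $n_i\ge2i-1$ and hence $p_i\ge r^2-i^2$.

The next result describes how the controller responds to the funnel.

\begin{theorem}\label{Thm:est}
Assume \eqref{eq:E} and $N_i\equiv Q_i$. There are $C,\eps_0>0$, depending only on the exponents, the $Q_i$, $\underline\gamma$ and $\overline\gamma$, with the following property. Let $x$ be a solution along which \eqref{A1} holds. Suppose that, for some $L\ge1$ and all $i$,
\[
 |\dot\psi|+\|\dot y_{\rm ref}\|\le L\psi,\qquad \|\nu_i\|\le L^{i-1}\psi,\qquad
 \frac{\|f_i\|}{\psi}\le L^i+\eps_0\sum_{j=1}^{i-1}\Big(\frac{\|x_{j+1}\|}{\psi}\Big)^{i/j}
\]
on an interval $[t_1,t_2]\subset[t_0,\omega)$. Then, for $t\in(t_1,t_2]$,
\[
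 k(t)^{n_1}\le C\Big(L+\frac1{t-t_1}\Big),\qquad
 \|u(t)\|\le C\psi(t)\Big(L+\frac1{t-t_1}\Big)^{p_0/n_1}.
\]
\end{theorem}

\begin{remark}
These bounds do not involve $x(t_1)$. Since $L$ measures the perturbations relative to $\psi$, the bound on the gain falls when the disturbances subside or the funnel has been widened. For $n_i=n+2(i-1)$, the exponent $p_0/n_1=r+r(r-1)/n$ tends to $r$ as $n\to\infty$. No controller achieves an exponent below $r$, because a bounded output of $y^{(r)}=L^r+u$ requires $\esssup_{s\ge t}|u(s)|\ge L^r$ for every $t$.
\end{remark}

The exponents $r/j$ are familiar from the obstructions to output feedback of \cite{MPD94}. They are also the limit for derivative-linear feedback: we cannot allow $\theta=1$, nor replace $\eps$ in \eqref{A2} by an arbitrary constant.

\begin{proposition}\label{Prop:growth}
Let $m=1$ and $t_0=0$. Let $\kappa$ be a Borel function with $|\kappa(t,x)|\le C(1+\|x\|)$ for $t\in[0,1]$ and $|x_1|\le1/2$. Let $F(t)=\max_{s\le t}|y^{(j)}(s)|^{r/j}$ for some $j\in\{1,\ldots,r-1\}$ or, if $r\ge3$, let $F=|\dot y|^r+|\ddot y|^{r/2}$. Then there is $d\in L^\infty$ such that
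\[
 y^{(r)}=d(t)\,(1+F(t))+\kappa(t,y,\ldots,y^{(r-1)})
\]
has a solution with finite escape time.
\end{proposition}

If the high-frequency gain is constant, the derivatives can be replaced by the states of an input filter of the kind used by \cite{IRT06}.

\begin{corollary}\label{Cor:filter}
Consider
\[
 y^{(r)}=\sum_{i=0}^{r-1}R_iy^{(i)}+f\big(d,\oT(y,\ldots,y^{(r-1)})\big)+\Gamma u
\]
with constant matrices $R_i$ and $\Gamma$, where $\Gamma+\Gamma^\top$ is positive definite, $f$ is continuous, and $\oT$ is bounded in terms of $\|y\|_\infty$ alone. Assume \eqref{eq:E} and apply
\[
 \dot\zeta_i=-\zeta_i+\zeta_{i+1}\quad(i=2,\ldots,r),\qquad
 \zeta_{r+1}=u=-k^{p_0}e-\sum_{i=1}^{r-1}k^{p_i}\zeta_{i+1}.
\]
If $\|e(t_0)\|<\psi(t_0)$, then the conclusions of Theorem~\ref{Thm:main} hold for every initial filter state, with $x=(y,\ldots,y^{(r-1)},\zeta_2,\ldots,\zeta_r)$.
\end{corollary}

\section{Proofs of the main results}
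We write $g_i=k^{n_i}$ throughout this section.

\subsection{Sufficiency}
Assume \eqref{eq:E}, so that $1\le g_1\le\dots\le g_r$, and fix a solution along which \eqref{A1} holds. The normalised signals $\xi_1=e/\psi$ and $\xi_i=x_i/\psi$, $2\le i\le r+1$, satisfy
\[
 \dot\xi_i=\Gamma_i\xi_{i+1}+\phi_i,\qquad
 \phi_1=\frac{f_1-\dot y_{\rm ref}-\dot\psi\xi_1}{\psi},\qquad
 \phi_i=\frac{f_i-\dot\psi\xi_i}{\psi}\quad(2\le i\le r).
\]
For a parameter $\Lambda\ge1$, define noise-free error variables, weights and scaled errors by
\[
 z_1=\xi_1,\quad z_{i+1}=\xi_{i+1}+g_iN_i(k)z_i,\qquad
 W_1=1,\quad W_{i+1}=(\Lambda+g_i)W_i,\qquad s_i=\frac{z_i}{W_i}.
\]
The functions $z_1,\ldots,z_r$ are locally absolutely continuous. The noise enters only through $z_{r+1}=-\sum_{j=2}^rg_rN_r\cdots g_jN_j\,\nu_j/\psi$, and hence
\begin{equation}\label{eq:top}
 \|s_{r+1}\|\le\sum_{j=2}^r\frac{\|\nu_j\|}{\psi\Lambda^{j-1}} .
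\end{equation}
We measure the size of the state by
\[
 \lambda(t)=\min\big\{\Lambda\ge g_1(t)\ \big|\ \|z_i(t)\|\le W_i(t)\text{ for }i=2,\ldots,r\big\}.
\]
For $i\ge2$, the weight $W_i$ is continuous in $(\Lambda,k)$, and strictly increasing and unbounded in $\Lambda$. Therefore $\lambda$ is finite and continuous on $[t_0,\omega)$. If $\lambda(t)\le\Lambda$, then
\begin{equation}\label{eq:size}
 \|\xi_{j+1}\|\le2W_{j+1}\le2^{j+1}\Lambda^{(n_1+\dots+n_j)/n_1}
\end{equation}
for $1\le j<r$, and also for $j=r$ if $\|s_{r+1}\|\le1$. Since the factors $\Lambda+g_i$ increase with $i$, we further have
\begin{equation}\label{eq:W}
 \Lambda^i\le W_{j+1}^{\,i/j}\le W_{i+1},\qquad1\le j\le i\le r .
\end{equation}

The following lemma says that any large bound on $\lambda$ improves within a time of order $1/\Lambda$.

\begin{lemma}\label{Lem:key}
There are $\eta\in(0,1/r]$ and $M\ge1$, depending only on the exponents, the $N_i$, the $Q_i$, $\underline\gamma$ and $\overline\gamma$, with the following property. Let $\Lambda\ge M$, and let $[t_\star,t^\star]\subset[t_0,\omega)$ have length at least $M/\Lambda$. If
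\begin{equation}\label{eq:hyp}
 \lambda\le\Lambda,\qquad\|\phi_i\|\le\eta W_{i+1},\qquad\|\nu_i\|\le\eta\psi\Lambda^{i-1},\qquad
 g_i\|N_i(k)-Q_i\|\le\eta(\Lambda+g_i)
\end{equation}
on this interval for all $i$, then $\lambda(t^\star)\le\Lambda/4$.
\end{lemma}

\begin{proof}
The letter $C\ge1$ denotes constants that depend only on the listed data, and not on $\eta$ or $\Lambda$. We fix $\eta\le1/r$ in Step~3 and $M$ afterwards. Since $n_{i-1}+1<n_i$, a sufficiently large $M$ ensures
\begin{equation}\label{eq:gap}
 kg_{i-1}\le\eta(\Lambda+g_i)\qquad\text{for all }k\ge1,\quad i=2,\ldots,r.
\end{equation}
By \eqref{eq:top} and \eqref{eq:hyp}, we have $\|s_i\|\le1$ for $i\le r$ and $\|s_{r+1}\|\le r\eta\le1$.

\emph{Step 1}: We show that, for $i=1,\ldots,r$,
\begin{equation}\label{eq:casc}
 \dot s_i=-g_i\Gamma_iQ_is_i+(\Lambda+g_i)(\Gamma_is_{i+1}+\rho_i),\qquad\|\rho_i\|\le C\eta .
\end{equation}
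From $W_2\le2\Lambda$ and \eqref{eq:size} we get $\|\dot\xi_1\|\le C\Lambda$. Thus $|\dot k|\le C\Lambda k^2$, and
\[
 |\dot g_i|+\big\|\ddt\big(g_iN_i(k)\big)\big\|\le C\Lambda kg_i .
\]
With $\beta_1=0$ and $\beta_{i+1}=\ddt(g_iN_iz_i)$, we have
\[
 \dot z_i=\Gamma_i(z_{i+1}-g_iN_iz_i)+\phi_i+\beta_i .
\]
We claim that $\|\beta_i\|\le C\eta W_{i+1}$. If this holds for some $i<r$, then $\|\dot z_i\|\le CW_{i+1}$, and \eqref{eq:gap} gives
\[
 \|\beta_{i+1}\|\le C\Lambda kg_iW_i+Cg_iW_{i+1}\le Ckg_iW_{i+1}\le C\eta W_{i+2}.
\]
The claim follows by induction. Moreover, $\dot W_1=0$ and, for $i\ge2$,
\[
 \frac{|\dot W_i|}{W_i}\le\sum_{j<i}\frac{|\dot g_j|}{\Lambda}\le Ckg_{i-1}\le C\eta(\Lambda+g_i).
\]
Differentiating $z_i/W_i$ and using \eqref{eq:hyp} now yields \eqref{eq:casc}. Since $g_{i-1}\le\eta(\Lambda+g_i)$, we also obtain
\begin{equation}\label{eq:prev}
 \|\dot s_{i-1}-\Lambda\Gamma_{i-1}s_i\|\le C\eta(\Lambda+g_i),\qquad i=2,\ldots,r .
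\end{equation}

\emph{Step 2}: We show that for each $\eps\in(0,1)$ there is $\delta=\delta(\eps)\in(0,\eps]$ with the following property. If $\eta\le\delta$, $2\le i\le r$, and $\|s_{i+1}\|\le\delta$ on $[a,t^\star]\subset[t_\star,t^\star]$, then $\|s_i\|\le\eps$ on $[a+1/(\delta\Lambda),t^\star]$.

The damping in \eqref{eq:casc} is negligible where $g_i\ll\Lambda$. There we use instead that $s_i$ drives the bounded signal $s_{i-1}$, as in the Landau--Kolmogorov inequalities. A single function captures both effects. By \eqref{A1}, the $Q_j$ are invertible. Put $c=\underline\gamma/\max_j\|Q_j^{-1}\|\le\underline\gamma$ and $P=Q_{i-1}^{-1}/\|Q_{i-1}^{-1}\|$. Then $\|P\|=1$ and $\langle Pv,\Gamma_{i-1}v\rangle\ge c\|v\|^2$ for all $v$. For $\mu\in(0,1/2]$, let
\[
 V=\tfrac12\|s_i\|^2-\mu\langle Ps_i,s_{i-1}\rangle .
\]
By \eqref{eq:casc} and \eqref{eq:prev},
\[
 \dot V\le-cg_i\|s_i\|^2+\mu\overline\gamma g_i\|s_i\|-\mu c\Lambda\|s_i\|^2+C\delta(\Lambda+g_i).
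\]
Choose $\mu=\min\{\eps^2/8,\,c\eps/(4\overline\gamma)\}$ and $\delta=\min\{\eps,\,\mu c\eps^2/(8C)\}$. Whenever $V\ge\eps^2/4$, we have $\|s_i\|\ge\eps/2$ and thus $\mu\overline\gamma\le c\|s_i\|/2$. At such times,
\[
 \dot V\le\big(-\mu c\eps^2/4+C\delta\big)(\Lambda+g_i)\le-\delta\Lambda .
\]
As $V\le1$, it follows that $V\le\eps^2/4$ from time $a+1/(\delta\Lambda)$ on. Then $\|s_i\|^2\le2(V+\mu)\le\eps^2$.

\emph{Step 3}: We fix the constants and bound the gain. By \eqref{eq:casc} and $g_1\le\Lambda$, there is a constant $C_1$, independent of $\eta$ and $\Lambda$, with
\begin{equation}\label{eq:s1}
 \ddt\tfrac12\|s_1\|^2\le-cg_1\|s_1\|^2+C_1\Lambda\max\{\|s_2\|,\eta\}.
\end{equation}
Set $\eps_2=\min\{4^{-r},c/(16C_1)\}$, $\eps_{i+1}=\delta(\eps_i)$ for $i=2,\ldots,r$, and $\eta=\eps_{r+1}/r$. Let $M_0=\sum_{i=3}^{r+1}1/\eps_i$, and take $M\ge\max\{M_0+8/c,\,2^{n_1+2}\}$ so large that \eqref{eq:gap} holds. Applying Step~2 for $i=r,\ldots,2$ gives
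\[
 \|s_i\|\le\eps_i\le\eps_2\quad\text{on }[t_\star+M_0/\Lambda,\,t^\star],\qquad i=2,\ldots,r.
\]
On this interval, $g_1\ge\Lambda/4$ implies $k\ge2$, that is, $\|s_1\|^2\ge1/2$. The right-hand side of \eqref{eq:s1} is then at most $-c\Lambda/16$. Since $g_1$ is an increasing function of $\|s_1\|<1$ and the interval has length at least $8/(c\Lambda)$, we conclude that $g_1(t^\star)\le\Lambda/4$. Finally, replacing $\Lambda$ by $\Lambda/4$ divides each weight by at most $4^r$, while $\|s_i(t^\star)\|\le4^{-r}$ for $2\le i\le r$. Hence $\lambda(t^\star)\le\Lambda/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
\emph{Step 1}: We obtain a maximal solution. The closed loop has the form $\dot x=G(t,x,\oT(x))$ on the relatively open set
\[
 \mathcal E=\{(t,x)\in[t_0,\infty)\times\R^{rm}\mid\|x_1-\yr(t)\|<\psi(t)\},
\]
which contains $(t_0,x^0(t_0))$. The map $G$ is measurable in $t$, continuous in the other arguments, and locally essentially bounded. For such equations, a solution exists, every solution extends to a maximal one, and the closure of the graph of a maximal solution over $[t_0,\omega)$ is not a compact subset of $\mathcal E$. This is \citet[Thm.~B.1]{IR09}, in the variant used by \cite{D25} and \cite{SB26}. Fix a maximal solution.

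\emph{Step 2}: We verify \eqref{eq:hyp} for arbitrarily large $\Lambda$. The output is bounded on $[0,\omega)$, because $\|e\|<\psi$. By causality, \eqref{A1} and \eqref{A2} hold along the solution. Take $\eta$ and $M$ from Lemma~\ref{Lem:key}, and suppose that $\lambda\le\Lambda$ on some interval $[t_0,t^\star]$.

By \eqref{eq:size} and \eqref{eq:W}, the first sum in \eqref{A2} is at most $CW_{i+1}$ on this interval. The averages $(n_1+\dots+n_j)/j$ increase with $j$, so \eqref{eq:theta}, \eqref{eq:size} and the boundedness of $x^0$ show that the second sum is $o(\Lambda^i)$ as $\Lambda\to\infty$. Also $\|\xi_i\|\le2W_{i+1}/\Lambda$. Hence
\[
 \|\phi_i\|\le\big(C\eps+o(1)\big)W_{i+1},
\]
where $C$ does not depend on $\eps$, and both terms are uniform in $t^\star$. With $\eps=\eta/(2C)$, the conditions on $\phi_i$ and $\nu_i$ in \eqref{eq:hyp} hold for all large $\Lambda$.

Now apply Definition~\ref{Def:N} with $\eta'=\min\{\eta,n_1/(2n_r)\}$ and put $\Lambda=K^{n_1}$. Then $g_1\le\Lambda$ means $k\le K$. For $k\ge K^{\eta'}$ we have $\|N_i-Q_i\|\le\eta$, and for $k\le K^{\eta'}$ we have $g_i\|N_i-Q_i\|\le2\sqrt\Lambda\le\eta\Lambda$ if $K$ is large. Thus there are arbitrarily large $\Lambda$ such that, for every $t^\star$, the bound $\lambda\le\Lambda$ on $[t_0,t^\star]$ implies all of \eqref{eq:hyp} there.

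\emph{Step 3}: We show that $\lambda$ is bounded. Fix $t_1\in(t_0,\omega)$ and choose $\Lambda$ as in Step~2, larger than $M$, $M/(t_1-t_0)$ and $\max_{[t_0,t_1]}\lambda$. If $\lambda$ reached $\Lambda$ at a first time $t^\star$, then $t^\star>t_1$, and Lemma~\ref{Lem:key} would give $\lambda(t^\star)\le\Lambda/4$. Hence $\lambda<\Lambda$ on $[t_0,\omega)$. So $k$ is bounded, and $x$ and $u$ are bounded by \eqref{eq:top} and \eqref{eq:size}. This proves (ii) and (iii) on $[t_0,\omega)$. If $\omega$ were finite, the closure of the graph would be a compact subset of $\mathcal E$. This proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:est}]
We use a doubling argument of the kind employed for universal bounds by \cite{PQS07}. Let $L_t=L+1/(t-t_1)$, $\eps_0=\eta/(r2^{r+1})$ and $A_0=\max\{M,4/\eta\}$. The function $\lambda(t)/L_t$ tends to zero as $t\downarrow t_1$, so it attains its maximum $A$ at some $t^\star\in(t_1,t_2]$. Suppose that $A\ge A_0$.

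On $\cI=[(t_1+t^\star)/2,t^\star]$ we have $L_t\le2L_{t^\star}$, and therefore $\lambda\le\Lambda:=2\lambda(t^\star)=2AL_{t^\star}$. Moreover, $\Lambda\ge2AL\ge M$, and $\cI$ has length at least $A/\Lambda\ge M/\Lambda$. By the hypotheses, \eqref{eq:size} and \eqref{eq:W},
\[
 \|\phi_i\|\le L^i+2LW_i+r2^r\eps_0W_{i+1}\le\Big(\frac2A+\frac\eta2\Big)W_{i+1}\le\eta W_{i+1},
 \qquad\|\nu_i\|\le\eta\psi\Lambda^{i-1}
\]
on $\cI$. Lemma~\ref{Lem:key} gives $\lambda(t^\star)\le\lambda(t^\star)/2$, a contradiction. Thus $g_1(t)\le\lambda(t)\le A_0L_t$. The bound on $u=\psi\xi_{r+1}$ follows from \eqref{eq:top} and \eqref{eq:size} with $\Lambda=A_0L_t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:filter}]
A maximal solution exists as before, and $y$ and $f$ are bounded along it. Polynomial division gives
\[
 s^rI-\sum_{i=0}^{r-1}R_is^i=(s+1)^{r-1}(sI+A)+B(s),\qquad\deg B\le r-2 .
\]
Since $(\ddt+1)^{r-1}\zeta_2=u$, the signal $v=\dot y+Ay-\Gamma\zeta_2$ satisfies $(\ddt+1)^{r-1}v=f-B(\ddt)y$. Up to a decaying term, $v$ is the output of stable, strictly proper filters driven by $f$ and $y$, so it is bounded. Thus $(y,\zeta_2,\ldots,\zeta_r)$ satisfies the equations in \eqref{eq:Sys} with $\Gamma_1=\Gamma$ and $f_1=v-Ay$, and with $\Gamma_i=I$ and $f_i=-\zeta_i$ for $i\ge2$. Along this trajectory, \eqref{A1} and \eqref{A2} hold with $Q_i=I$ and $\theta=0$. Steps~2 and~3 of the proof of Theorem~\ref{Thm:main} need nothing more to bound $k$, the $\zeta_i$ and $u$. Finally, $(y,\ldots,y^{(r-1)})$ is the state of an observable linear system with bounded input $f+\Gamma u$ and bounded output $y$. It is therefore bounded, and $\omega=\infty$ follows.
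\end{proof}

\subsection{Necessity}
We first construct an escaping trajectory and then read off a system that generates it. In the main case, the error circles the origin at increasing speed and approaches the boundary repeatedly. If a gap in \eqref{eq:E} is too small, the feedback near the boundary is able to sustain this rotation.

\begin{proof}[Proof of Theorem~\ref{Thm:nec}]
Let $t_0=0$. It suffices to treat $m=2$, since further components can be kept at zero by taking block-diagonal $\Gamma_i$. We identify $\R^2$ with $\mathbb C$. Multiplication by $\Gamma\in\mathbb C$ satisfies $\langle v,\Gamma v\rangle=(\re\Gamma)|v|^2$.

\emph{Step 1}: We treat the case that $n_1+\dots+n_j\le0$ for some $j$. Let $\Gamma_i=1$, $f_1=1$, $x_1(t)=t$ on $[0,1)$, and $x_2=\dots=x_r=0$. If $j<r$, the bounded noise $\nu_{j+1}=-g_1\cdots g_jx_1$ gives $u=0$. If $j=r$, then $u$ is bounded and is cancelled by a bounded disturbance $f_r$. With all other $f_i$ and $\nu_i$ equal to zero, this is a solution along which $k\to\infty$ as $t\to1$.

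From now on, all these sums are positive. In particular $n_1>0$, so one of the gap conditions in \eqref{eq:E} fails. No noise will be needed.

\emph{Step 2}: We select the loop that fails. Let
\[
 \bar n_j=\max_{1\le i\le j}\frac{n_i+\dots+n_j}{j-i+1}>0,
\]
and let $J\ge2$ be the largest index with $n_J\le\bar n_{J-1}+1$. It exists because $\bar n_j\ge n_j$. Then
\begin{equation}\label{eq:upper}
 n_j>\bar n_{j-1}+1\ge n_{j-1}+1\qquad\text{for }J<j\le r .
\end{equation}
If $n_J>\bar n_{J-1}$, put $w=\bar n_{J-1}$ and $\sigma=n_J-w\in(0,1]$. Otherwise put $w=\bar n_J$ and $\sigma=0$; the maximum defining $\bar n_J$ is then attained at some $i<J$. In both cases,
\begin{equation}\label{eq:sums}
 n_i+\dots+n_J\le\sigma+(J-i+1)w\quad\text{for }i\le J,\qquad\text{with equality for some }i_0<J,
\end{equation}
and consequently $0<w\le\bar n_J$.

\emph{Step 3}: We prescribe the gain. Below, $C$ and the constants in $O(\cdot)$ depend only on the exponents. We first fix a small $h\in(0,1/4]$ and then a large $\tau_0\in h\mathbb Z$. For $\tau\ge\tau_0$, set
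\[
 t=\frac1{\tau_0}-\frac1\tau,\qquad\Lambda=\tau^2,\qquad K=\Lambda^{1/w}.
\]
Thus $t$ ranges over a bounded interval. A prime denotes $\mathrm d/\mathrm d\tau=\Lambda^{-1}\ddt$, and $o(\cdot)$ refers to $\tau\to\infty$. Define
\[
 k=K\quad\text{if }\sigma=0,\qquad
 k=\big(K^{-\sigma}+\dist(\tau,h\mathbb Z)\big)^{-1/\sigma}\quad\text{if }\sigma>0 .
\]
Then $2\le k\le K$, with $k=K$ on $h\mathbb Z$. Because $\sigma\le1$, we have $|(1/k)'|\le C$. Put
\[
 b_i=\frac{g_i\cdots g_J}{\Lambda^{J-i+1}}\quad(i\le J),\qquad b=b_1+\dots+b_J .
\]
By \eqref{eq:sums}, $b_i\le k^\sigma(k/K)^{(J-i+1)w}\le k$, and the first inequality is an equality for $i=i_0$.

Call the interval between consecutive points of $h\mathbb Z$ a \emph{cell}. Suppose that $\sigma>0$ and $\alpha>0$, and write $\epsilon=K^{-\sigma}$. Then
\[
 k^\sigma(k/K)^\alpha=\epsilon^{\alpha/\sigma}\big(\epsilon+\dist(\tau,h\mathbb Z)\big)^{-1-\alpha/\sigma}.
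\]
As $\epsilon$ tends to zero and varies by a factor $1+o(1)$ on a cell, the integral of this function over a cell tends to $2\sigma/\alpha$. Set $H=1$ if $\sigma>0$, and $H=h$ if $\sigma=0$. In both cases, every cell $\cI\subset[\tau_0,\infty)$ satisfies
\begin{equation}\label{eq:cell}
 H/C\le\int_\cI b_{i_0}\,\mathrm d\tau\le\int_\cI b\,\mathrm d\tau\le CH .
\end{equation}

\emph{Step 4}: We construct $x_1,\ldots,x_J$. Let
\[
 E_1=\sqrt{1-1/k},\qquad E_i=\exp\big(\mi\pi(1-1/i)\big)\quad(2\le i\le J),\qquad U_0=-\sum_{i=1}^Jb_iE_i .
\]
The arguments of the $E_i$ increase strictly from $0$ to $\pi-\pi/J$. Hence $b/C\le|U_0|\le b$, and
\begin{equation}\label{eq:angle}
 \re\frac{U_0}{\mi E_J}=\sum_{i<J}b_i|E_i|\sin\Big(\frac\pi i-\frac\pi J\Big)\ge\frac{b_{i_0}}C .
\end{equation}
On each cell $\cI$, define the constant
\[
 \gamma=\frac{\mi E_J\int_\cI\me^{\mi\tau}\,\mathrm d\tau}{\int_\cI\me^{\mi\tau}U_0\,\mathrm d\tau}
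 =\frac{(1+O(h))\,h}{\int_\cI U_0/(\mi E_J)\,\mathrm d\tau}.
\]
The second equality holds because $\int_\cI|U_0|\le C|\int_\cI U_0|$ by \eqref{eq:cell} and \eqref{eq:angle}. For small $h$, the same estimates give
\begin{equation}\label{eq:gamma}
 h/(CH)\le\re\gamma\le|\gamma|\le Ch/H .
\end{equation}
Set $Y_i=\me^{\mi\tau}E_i$ for $i<J$, and define $Y_J$ by
\[
 Y_J'=\gamma\,\me^{\mi\tau}U_0,\qquad Y_J(\tau_0)=\me^{\mi\tau_0}E_J .
\]
By the choice of $\gamma$, we have $Y_J=\me^{\mi\tau}E_J$ on $h\mathbb Z$. Since $\int_\cI|Y_J'|\le Ch$, it follows that $Y_J=(1+O(h))\me^{\mi\tau}E_J$ everywhere. Now put
\[
 x_i=\Lambda^{i-1}Y_i\quad(i\le J),\qquad\Gamma_i=\dot x_i/x_{i+1}\quad(i<J).
\]
Then $1/(1-|x_1|^2)$ is the prescribed gain $k$, and
\[
 \Gamma_1=(1+O(h))(E_1-\mi E_1'),\qquad
 \Gamma_i=(1+O(h))\frac{\mi E_i}{E_{i+1}}+o(1)\quad(2\le i<J).
\]
We have $E_1\ge1/\sqrt2$, $|E_1'|\le C$ and $\re(\mi E_i/E_{i+1})=\sin\frac{\pi}{i(i+1)}$. So these coefficients are bounded, and their real parts have a positive lower bound. For the signal $e_J$ of the controller, we find
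\begin{equation}\label{eq:U}
 -g_Je_J=\Lambda^JU,\qquad U:=-\sum_{i=1}^Jb_iY_i=(1+O(h))\,\me^{\mi\tau}U_0 .
\end{equation}

\emph{Step 5}: We construct the remaining states and show that
\begin{equation}\label{eq:slave}
 x_{J+1}=\Lambda^J(U+\Delta),\qquad\Delta=o(1+b).
\end{equation}
If $J=r$, this holds with $\Delta=0$. Otherwise, let $x_{J+1},\ldots,x_r$ be any solution of $\dot x_j=x_{j+1}$, $J<j\le r$, with $x_{r+1}=u$ given by \eqref{eq:mono}. As $k$ and $x_1,\ldots,x_J$ are already fixed, this equation is linear, and its solution exists for all $\tau\ge\tau_0$. With $e_{r+1}=0$, redefine
\[
 W_{J+1}=\Lambda^J(1+b),\quad W_{j+1}=(\Lambda+g_j)W_j,\quad s_j=e_j/W_j\quad(j>J),\qquad S=\max_{j>J}|s_j| .
\]
The bounds $|b_i'|\le Ckb_i$, $|Y_J'|\le Cb$ and $b_J\le k$ give $|b'|+|U'|\le Ckb$. Further, $b_i\le(k^{\bar n_J}/\Lambda)^{J-i+1}$ implies $b/(1+b)\le Jk^{\bar n_J}/\Lambda$. Therefore, by \eqref{eq:upper},
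\[
 \frac{|\ddt(g_Je_J)|+|\dot W_{J+1}|}{W_{J+1}}\le Ck^{\bar n_J+1}+o(\Lambda)=o(\Lambda+g_{J+1}).
\]
This starts the same induction as in Step~1 of Lemma~\ref{Lem:key}. Indeed, $\dot e_j=e_{j+1}-g_je_j+\ddt(g_{j-1}e_{j-1})$, and for $J<j<r$ we obtain successively
\begin{gather*}
 |\dot e_j|\le C(1+S)W_{j+1},\qquad\big|\ddt(g_je_j)\big|\le Ckg_j(1+S)W_{j+1},\\
 |\dot W_{j+1}|/W_{j+1}\le|\dot W_j|/W_j+Ckg_j+o(\Lambda).
\end{gather*}
Here $kg_j=o(\Lambda+g_{j+1})$ by \eqref{eq:upper}. With $a_j=g_j/\Lambda$, it follows that
\[
 s_j'=-a_js_j+(1+a_j)(s_{j+1}+\rho_j),\qquad|\rho_j|\le o(1)(1+S),\qquad J<j\le r .
\]

Since $k=K$ on $h\mathbb Z$ and $|(1/k)'|\le C$, each late cell contains an interval of length $1/(CK)$ on which $k\ge K/C$. Thus $\int_\cI a_j\ge K^{n_j-1-w}/C\to\infty$, because $n_j>\bar n_J+1\ge w+1$. In particular, $\int_\cI a_j\ge h$ on all late cells. For large $\tau_1\le\tau$, this yields $\int_{\tau_1}^\tau a_j\ge\frac12\int_{\tau_1}^\tau(1+a_j)-h$. Variation of constants and $\me^h\le2$ now give
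\[
 |s_j(\tau)|\le2\me^{-(\tau-\tau_1)/2}|s_j(\tau_1)|+4\esssup_{[\tau_1,\tau]}\big(|s_{j+1}|+|\rho_j|\big).
\]
Applying this for $j=r,\ldots,J+1$, with $s_{r+1}=0$, we get
\[
 \sup_{[\tau_1,\tau]}S\le CS(\tau_1)+\tfrac12\Big(1+\sup_{[\tau_1,\tau]}S\Big)
\]
once $\tau_1$ is large. So $S$ is bounded, and $\rho_j\to0$. The variation-of-constants estimate then shows $s_j\to0$ for $j=r,\ldots,J+1$ in turn. As $e_{J+1}=x_{J+1}-\Lambda^JU$, this proves \eqref{eq:slave}.

\emph{Step 6}: We complete the system. Set $\Gamma_J=Y_J'/(U+\Delta)$ where $b\ge1$, and $\Gamma_J=Y_J'/U$ where $b<1$. By \eqref{eq:U}, \eqref{eq:slave} and $|U_0|\ge b/C$, we have $\Gamma_J=(1+O(h)+o(1))\gamma$. We discard an initial part of the trajectory and shift time to start at zero. By \eqref{eq:gamma}, $\Gamma_J$ then satisfies \eqref{A1} with $Q_J=I$. The residual is
\[
 \varrho:=\dot x_J-\Gamma_Jx_{J+1}=\Lambda^J\big(Y_J'-\Gamma_J(U+\Delta)+O(1/\tau)\big)=o(\Lambda^J).
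\]
It is locally bounded, and $|x_2|=(1+O(h))\Lambda$. Hence there is a continuous function $F>0$ with $F(s)=o(s^J)$ as $s\to\infty$ and $|\varrho|\le F(|x_2|)$.

Take $f_J=d_0(t)F(|x_2|)$, where $d_0=\varrho/F(|x_2|)$ is evaluated along the constructed trajectory. Let $f_i=0$ for $i\ne J$ and $\Gamma_j=1$ for $j>J$. Let $\oT$ be the identity, and let $d$ consist of $d_0$ and the functions $\Gamma_i$, continued by $0$ and $1$, respectively, after the escape time. This system belongs to $\cS_0^{2,r}$ with $Q_i=I$. The constructed trajectory solves its closed loop on a bounded time interval, and $k=K\to\infty$ along $h\mathbb Z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:growth}]
Let $y(t)=\frac12\sin\ln(1-t)$ on $[0,1)$. Then
\[
 y^{(j)}(t)=c_j(1-t)^{-j}\sin\big(\ln(1-t)+\vartheta_j\big)
\]
with constants $c_j>0$ and $\vartheta_j$, where $\vartheta_2-\vartheta_1\notin\pi\mathbb Z$. Each sine attains modulus one whenever $1-t$ decreases by the factor $\me^{\pi}$, and the sines for $j=1,2$ have no common zero. For either choice of $F$, we therefore have $1+F(t)\ge c(1-t)^{-r}$ with some $c>0$. On the other hand, $y^{(r)}-\kappa=O((1-t)^{-r})$ along $y$. So $d=(y^{(r)}-\kappa)/(1+F)$ is bounded on $[0,1)$; we continue it by zero. With this $d$, the function $y$ is a solution, and $\dot y$ is unbounded on $[0,1)$.
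\end{proof}

\section{Example}
We compare the guarantees on the mass-on-car system with the parameters of \cite{D25}:
\[
 5\ddot z+\ddot s=u,\qquad\ddot z+\ddot s+\dot s+2s=0,\qquad y=z+s .
\]
With $w=s+\dot y-2y$, these equations become
\[
 y^{(3)}=8y-4\dot y+\tfrac34\ddot y+4w+\tfrac14u,\qquad\dot w=-2w-4y,
\]
so the system belongs to $\cS_0^{1,3}$ with $Q_i=1$. Take $\yr(t)=\cos t$ and $\psi(t)=3\me^{-t}+0.1$, as in that paper. The constant-gain design given there requires $|\dot e+3e|<0.1$ and $|\ddot e+6\dot e+9e|<0.1$ at $t=0$. It is undefined after a jump of size $0.2$ in the measured acceleration. By Theorem~\ref{Thm:main}, the feedback
\[
 u=-k^9e-k^8(\dot e+\nu_2)-k^5(\ddot e+\nu_3)
\]
keeps the error in the same funnel, with bounded input, for every initial state with $|e(0)|<3.1$ and for all bounded $\nu_2$ and $\nu_3$.

\section{Conclusion}
For control-affine cascades with bounded definite gain matrices and subcritical growth, the gain of the first-order funnel controller suffices at every order. The derivatives enter linearly and need neither funnels of their own nor accurate measurement. The price is a pole whose order grows quadratically in $r$, and Theorem~\ref{Thm:nec} shows that feedbacks of the form \eqref{eq:mono} cannot avoid it on this class when $m\ge2$. Our counterexamples use rotating gain matrices in the inner loops, so smaller powers may suffice for scalar systems or when $x_{i+1}=y^{(i)}$. We have not studied the numerical behaviour of the controller or its implementation with sampled data.

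\small
\begin{thebibliography}{99}

\bibitem[Bechlioulis and Rovithakis(2014)]{BR14}
Bechlioulis, C.P. and Rovithakis, G.A. (2014). A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. \emph{Automatica}, 50(4), 1217--1226.

\bibitem[Berger et~al.(2021)]{BIR21}
Berger, T., Ilchmann, A., and Ryan, E.P. (2021). Funnel control of nonlinear systems. \emph{Math. Control Signals Systems}, 33, 151--194.

\bibitem[Berger et~al.(2025)]{BIR25}
Berger, T., Ilchmann, A., and Ryan, E.P. (2025). Funnel control -- a survey. \emph{Annual Reviews in Control}, 60, 101024.

\bibitem[Berger et~al.(2018)]{BLR18}
Berger, T., L\^e, H.H., and Reis, T. (2018). Funnel control for nonlinear systems with known strict relative degree. \emph{Automatica}, 87, 345--357.

\bibitem[Bullinger and Allg\"ower(2005)]{BA05}
Bullinger, E. and Allg\"ower, F. (2005). Adaptive $\lambda$-tracking for nonlinear higher relative degree systems. \emph{Automatica}, 41(7), 1191--1200.

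\bibitem[Chowdhury and Khalil(2019)]{CK19}
Chowdhury, D. and Khalil, H.K. (2019). Funnel control for nonlinear systems with arbitrary relative degree using high-gain observers. \emph{Automatica}, 105, 107--116.

\bibitem[Dennst\"adt(2025)]{D25}
Dennst\"adt, D. (2025). A low-complexity funnel control approach for non-linear systems of higher-order. arXiv:2503.11370.

\bibitem[Dennst\"adt et~al.(2025)]{DSB25}
Dennst\"adt, D., Schaa, J., and Berger, T. (2025). Funnel control with input filter for nonlinear systems of relative degree two. arXiv:2512.17806.

\bibitem[Hackl et~al.(2013)]{HHIMT13}
Hackl, C.M., Hopfe, N., Ilchmann, A., Mueller, M., and Trenn, S. (2013). Funnel control for systems with relative degree two. \emph{SIAM J. Control Optim.}, 51(2), 965--995.

\bibitem[Ilchmann and Ryan(2009)]{IR09}
Ilchmann, A. and Ryan, E.P. (2009). Performance funnels and tracking control. \emph{Int. J. Control}, 82(10), 1828--1840.

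\bibitem[Ilchmann et~al.(2002)]{IRS02}
Ilchmann, A., Ryan, E.P., and Sangwin, C.J. (2002). Tracking with prescribed transient behaviour. \emph{ESAIM Control Optim. Calc. Var.}, 7, 471--493.

\bibitem[Ilchmann et~al.(2006)]{IRT06}
Ilchmann, A., Ryan, E.P., and Townsend, P. (2006). Tracking control with prescribed transient behaviour for systems of known relative degree. \emph{Systems Control Lett.}, 55(5), 396--406.

\bibitem[Ilchmann et~al.(2007)]{IRT07}
Ilchmann, A., Ryan, E.P., and Townsend, P. (2007). Tracking with prescribed transient behavior for nonlinear systems of known relative degree. \emph{SIAM J. Control Optim.}, 46(1), 210--230.

\bibitem[M{\aa}rtensson(1985)]{M85}
M{\aa}rtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems Control Lett.}, 6(2), 87--91.

\bibitem[Mazenc et~al.(1994)]{MPD94}
Mazenc, F., Praly, L., and Dayawansa, W.P. (1994). Global stabilization by output feedback: examples and counterexamples. \emph{Systems Control Lett.}, 23(2), 119--125.

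\bibitem[Nussbaum(1983)]{N83}
Nussbaum, R.D. (1983). Some remarks on a conjecture in parameter adaptive control. \emph{Systems Control Lett.}, 3(5), 243--246.

\bibitem[Pol\'a\v{c}ik et~al.(2007)]{PQS07}
Pol\'a\v{c}ik, P., Quittner, P., and Souplet, P. (2007). Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. \emph{Duke Math. J.}, 139(3), 555--579.

\bibitem[Praly(2003)]{P03}
Praly, L. (2003). Asymptotic stabilization via output feedback for lower triangular systems with output dependent incremental rate. \emph{IEEE Trans. Automat. Control}, 48(6), 1103--1108.

\bibitem[Schaa and Berger(2026)]{SB26}
Schaa, J. and Berger, T. (2026). Funnel control with input filter for nonlinear systems with arbitrary relative degree. arXiv:2605.19777.

\bibitem[Teel and Praly(1995)]{TP95}
Teel, A. and Praly, L. (1995). Tools for semiglobal stabilization by partial state and output feedback. \emph{SIAM J. Control Optim.}, 33(5), 1443--1488.

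\end{thebibliography}

\end{document}
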